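# Observer-Based Consensus of Nonlinear Positive Multi-Agent Systems: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the non-negative pinning consensus theorem of Zaman, Birk and Atta for Lipschitz agents with sector-bounded inputs. That theorem is false as stated: two scalar agents satisfy its hypotheses, yet no control input brings them to consensus. A corrected theorem is proved for the same agents and local observer, on any strongly connected digraph with at least one pinned node. The sign of the pinning term is reversed, and the matrix conditions are restated through entrywise bounds on the slopes of the nonlinearity. Under sign and Metzler conditions on the gains, tracking and estimation succeed for all nonlinearities within the given bounds if and only if two matrices of the size of one agent are Hurwitz. The states stay non-negative if the leader starts non-negative and each initial estimate lies between zero and the true state. Both conclusions follow from one elementary comparison lemma.

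*Keywords:* Comparison principle; directed topology; Metzler matrix; pinning control; positive multi-agent systems; sector nonlinearity.

## 1. Introduction

In leader-following consensus, the agents of a multi-agent system (MAS) must track a trajectory that only a few pinned agents can see. For Lipschitz agents on directed graphs, the usual tool is a quadratic Lyapunov function with graph-dependent weights. It is used with state feedback in [2], and observer-based protocols for nonlinear agents are studied in [3].

Positive MASs must also keep their states non-negative. Consensus of linear positive agents is analyzed in [4]. Necessary and sufficient conditions are obtained in [5] for tracking with undirected follower graphs, and in [6] for leaderless observer-type protocols on digraphs. Sector input nonlinearities are treated for linear agents in [7].

Zaman, Birk and Atta [1] combine Lipschitz dynamics, sector inputs, observers and pinning. Their main result, [1, Theorem 1], asserts non-negative consensus under Metzler conditions and a family of matrix inequalities. **That statement is false, so it has no proof at its printed strength.** What is proved here is a corrected statement with different matrix conditions. We know of no earlier correction.

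The contribution has three parts. First, a counterexample is given that does not depend on the choice of protocol or observer. Second, a corrected theorem is proved. Under its sign and Metzler hypotheses, its stability condition is also necessary for the class of nonlinearities with the given bounds. Third, the result is put in the matrix-inequality form of [1], and its convergence part is extended to the distributed observer.

The proof is short because the conditions that give positivity also do most of the work for convergence. They make the closed loop a time-varying Metzler system, whose decay can be checked on a single positive vector. That vector is the product of the Perron vector of the network and a positive vector for one agent. The main proof needs no quadratic Lyapunov function, algebraic connectivity or diagonalization.

The ingredients are known. Requiring a Metzler matrix at one end of a sector and a Hurwitz matrix at the other is the principle of the positive Aizerman theorems [8]; see [9] for incremental versions. Stability tests by a positive vector are standard [10], and the slope representation of Lipschitz maps is taken from [11]. These ideas are applied here to the pinned observer-based network. Apart from basic facts on differential equations, only the Perron–Frobenius theorem is used without proof.

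Section 2 contains the model, the counterexample and the corrected results. Section 3 gives two examples, and Section 4 concludes.

*Notations and preliminaries*: The signs $\le$ and $\ge$ are entrywise, $r\gg0$ means that all entries of $r$ are positive, and $Q\succ0$ means that $Q$ is symmetric positive definite. The all-ones vector is $\mathbf 1$, and $Sym(Q)=Q+Q^T$. A square matrix is Metzler if its off-diagonal entries are non-negative, and Hurwitz if its eigenvalues have negative real parts.

The digraph has $N\ge2$ nodes, is strongly connected, and has adjacency weights $a_{ij}\ge0$ with $a_{ii}=0$. Its Laplacian is $L=(l_{ij})$, and $f\gg0$ satisfies $f^TL=0$ and $f^T\mathbf 1=1$. We put $\Gamma=diag\{f_i\}$. The pinning matrix is $\mathcal D=diag\{d_i\}\neq0$ with $d_i\in\{0,1\}$, and
$$M=L+\mathcal D .$$

## 2. Problem description and main results

As in [1], the agents and the leader obey
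$$\dot x_i=Ax_i+Hg(t,x_i)+B\,sec(u_i),\qquad y_i=Cx_i,\qquad i=1,\dots,N, \tag{1}$$
$$\dot s=As+Hg(t,s), \tag{2}$$
with $x_i,s\in R^m$ and $u_i\in R^p$. The map $sec$ is continuous and acts componentwise, and each component satisfies
$$m_lu^2\le u\,sec(u)\le m_hu^2,\qquad 0\le m_l\le m_h<\infty. \tag{3}$$
The map $g$ is continuous and has Euclidean Lipschitz constant $\beta$ in $x$. We assume $Hg(t,0)\ge0$, which is necessary for the uncontrolled agent to be positive. The closed loops below have continuous right-hand sides of linear growth. Their solutions therefore exist on $[0,\infty)$, and our statements apply to every solution.

**Definition 1.** Matrices $\underline J\le\overline J$ are *slope bounds* if every difference quotient of the $j$-th component of $Hg(t,\cdot)$ in its $k$-th variable lies in $[\underline J_{jk},\overline J_{jk}]$. Given $\underline J,\overline J,m_l,m_h$, a pair $(Hg,sec)$ is *admissible* if it has these bounds and meets the assumptions above.

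Every Lipschitz $g$ has slope bounds, for example those with all entries $\mp\beta\|H\|$. If $g$ is given only for $x\ge0$, we extend $Hg$ by $Hg(t,x^+)+\underline J(x-x^+)$, where $x^+$ is the positive part of $x$. This preserves the slope bounds.

**Lemma 1 (Perron–Frobenius, [12]).** The largest real part of the eigenvalues of a Metzler matrix is itself an eigenvalue, with a non-negative eigenvector. If the matrix is irreducible, this eigenvector is strictly positive.

Applying Lemma 1 to $-M$ gives $\lambda$ and $v$ with
$$Mv=\lambda v,\qquad v\gg0,\qquad 0<\lambda\le M_{ii}\quad\text{for all } i. \tag{4}$$
The bounds hold because $\lambda f^Tv=f^T\mathcal Dv>0$ and $\lambda v_i=M_{ii}v_i-\sum_ja_{ij}v_j$.

**Lemma 2.** Let $\dot w=S(t)w+b(t)$, where $S$ is bounded, measurable and Metzler, and $b$ is locally integrable.

(a) If $w(0)\ge0$ and $b\ge0$, then $w\ge0$.

(b) If $S(t)\rho\le-\varepsilon\rho$ for a fixed $\rho\gg0$ and $\varepsilon>0$, and $b$ decays exponentially, then $w$ decays exponentially.

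(c) For a constant Metzler and Hurwitz matrix $Q$, there is $r\gg0$ with $Qr=-\mathbf 1$.

**Proof of Lemma 2.** (a) Choose $c$ with $S+cI\ge0$. The transition matrix of $S+cI$ is non-negative, since every term of its Peano–Baker series is. The transition matrix of $S$ differs from it by a positive scalar factor. Variation of constants gives the claim.

(b) Choose $0<\kappa<\varepsilon$ and $c>0$ with $\pm w(0)\le c\rho$ and $\pm b(t)\le c(\varepsilon-\kappa)e^{-\kappa t}\rho$. The functions $w_\pm=ce^{-\kappa t}\rho\pm w$ satisfy $w_\pm(0)\ge0$ and $\dot w_\pm-Sw_\pm\ge0$. By (a), $w_\pm\ge0$.

(c) Take $r=\int_0^\infty e^{Qt}\mathbf 1\,dt$. The integrand is non-negative by (a), and strictly positive near $t=0$. ■

**Lemma 3.** For an admissible pair,
$$Hg(t,x)-Hg(t,x')=J(x-x'),\qquad sec(u)=\Theta u,$$
where $\underline J\le J\le\overline J$ and $\Theta$ is diagonal with diagonal entries in $[m_l,m_h]$. Here $J$ is a Borel function of $(t,x,x')$, and $\Theta$ is a Borel function of $u$.

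**Proof of Lemma 3.** Move from $x'$ to $x$ one coordinate at a time, and let column $k$ of $J$ be the difference quotient of step $k$. If $x_k=x'_k$, use column $k$ of $\underline J$. Put $\Theta_{kk}=sec(u_k)/u_k$, or $\Theta_{kk}=m_l$ if $u_k=0$. Continuity and (3) give $sec(0)=0$. ■

### *2.1. Consensus protocol with a local full-order observer*

The observer of [1] is
$$\dot{\hat x}_i=A\hat x_i+Hg(t,\hat x_i)+B\,sec(u_i)+E(y_i-C\hat x_i). \tag{5}$$
We use the protocol
$$u_i=\varphi K\Big(\sum_{j}a_{ij}(\hat x_i-\hat x_j)+d_i(\hat x_i-s)\Big) \tag{6}$$
and write $F=-\varphi K$. In [1] the pinning term has a minus sign, which drives the pinned agent away from the leader (see Example 1). Put $e_i=x_i-\hat x_i$ and $z_i=\hat x_i-s$.

**Definition 2.** The network reaches *non-negative consensus* if every solution that satisfies
$$s\ge0,\qquad 0\le\hat x_i\le x_i\quad(i=1,\dots,N) \tag{7}$$
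at $t=0$ satisfies (7) for all $t\ge0$ and has $x_i-s\to0$ and $e_i\to0$.

The inequalities on the agents say that $(\hat x_i,e_i)\ge0$, and these are the coordinates in which [1] argues positivity. The choice $\hat x_i(0)=0$ serves for every $x_i(0)\ge0$.

We now recall the claim of [1, Theorem 1]. Let $\varphi,\eta,\delta>0$ and $P,\Pi\succ0$, with
$$Sym\big(P(A-EC)\big)+\beta^2\|H\|^2P^2+I=-\delta I. \tag{8}$$
The left side of (8) is called $\Sigma$ in [1]. For positive agents with $(A,B,C)$ controllable and observable, non-negative consensus, and in particular $x_i-x_j\to0$, is claimed if the following hold for all $i$.

(P1) The matrices $A-\varphi\frac{m_h+m_l}{2}(l_{ii}-d_i)\eta BB^T\Pi^{-1}$ and $A-EC$ are Metzler, $BB^T\Pi^{-1}\ge0$, and $EC\ge0$.

(P2) The inequality
$$\begin{bmatrix}Sym((A+H)\Pi)-\gamma_iBB^T-\delta\Pi^2/f_i&(EC+H)\Pi\\ \Pi(EC+H)^T&Sym((A-EC)\Pi)\end{bmatrix}\prec0$$
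holds, where
$$\gamma_i=\varphi\eta(sd_i+1)(m_h+m_l)\,a(L-\mathcal D)-\frac{\lambda_i(\Gamma LL^T\Gamma)}{f_i}-\frac{\eta^2(m_h-m_l)^2}{4f_i}.$$
Here $\lambda_i(\cdot)$ is the $i$-th eigenvalue, and $a(X)$ is the minimum of $x^T\Gamma Xx/x^T\Gamma x$ over $x\ne0$ with $f^Tx=0$.

**Proposition 1.** There are a network satisfying all these hypotheses and positive initial states such that $x_1-x_2\to\infty$ for every choice of inputs.

**Proof of Proposition 1.** Take two scalar agents with $a_{12}=a_{21}=1$, $(d_1,d_2)=(1,0)$, $s\equiv0$, and
$$A=0,\quad g(t,x)=x,\quad B=C=H=\beta=\eta=\Pi=1,\quad E=P=5,\quad\delta=24,\quad\varphi=40. \tag{9}$$
Let $sec(u)=\max\{-1,\min\{u,1\}\}$, so that $m_l=0$ and $m_h=1$. The agents are positive, controllable and observable. Equation (8) reads $-50+25+1=-24$. Condition (P1) holds, since every scalar is Metzler.

Next, $f_1=f_2=1/2$, the eigenvalues of $\Gamma LL^T\Gamma$ are $0$ and $1$, and $a(L-\mathcal D)=3/2$. Hence
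$$\gamma_i\ge40\,a(L-\mathcal D)-5/2=57.5.$$
The matrix in (P2) is
$$\begin{bmatrix}-46-\gamma_i&6\\6&-10\end{bmatrix},$$
which is negative definite whenever $\gamma_i>-42.4$.

However, $\dot x_i=x_i+sec(u_i)$ with $|sec(u_i)|\le1$. Starting from $x_1(0)=5$ and $x_2(0)=2$, any inputs give $x_2\ge1+e^t$ and $x_1-x_2\ge2+e^t$. ■

The example does not depend on how the notation of [1] is read. Condition (P2) still holds if $a(L-\mathcal D)$ is replaced by $a(L)=2$, by $a(L+\mathcal D)=5/2$, or by the least eigenvalue $(1-\sqrt5)/2$ of $L-\mathcal D$.

**Theorem 1.** Consider (1), (2), (5) and (6) on a strongly connected digraph with at least one pinned node. Let $B_k$ be column $k$ of $B$, and let $F^k$ be row $k$ of $F$. Assume:

1. $EC\ge0$ and $B_kF^k\ge0$ for all $k$, and the matrices $A+\underline J-EC$ and $A+\underline J-m_hM_{ii}BF$, $i=1,\dots,N$, are Metzler.

Then non-negative consensus is reached for every admissible pair if and only if:

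2. $A_o=A+\overline J-EC$ and $A_c=A+\overline J-m_l\lambda BF$ are Hurwitz.

In that case $e_i$ and $x_i-s$ decay exponentially from all initial states, whether or not (7) holds.

**Proof of Theorem 1.** Fix a solution. By (6),
$$u_i=-F\sum_jM_{ij}z_j=-F\sum_jM_{ij}\hat x_j+d_iFs .$$
Lemma 3 therefore turns the closed loop into
$$\begin{aligned}
\dot s&=(A+J)s+Hg(t,0),\\
\dot e_i&=(A+J_i-EC)e_i,\\
\dot{\hat x}_i&=(S\hat x)_i+Hg(t,0)+d_iB\Theta_iFs+ECe_i,\\
\dot z_i&=(Sz)_i+ECe_i,
\end{aligned} \tag{10}$$
where $S$ stands for a block matrix of the form
$$(Sw)_i=(A+J_i)w_i-B\Theta_iF\sum_jM_{ij}w_j. \tag{11}$$
The matrices $J$ and $J_i$ vary with time and from line to line, but always lie between $\underline J$ and $\overline J$.

Since $B\Theta_iF=\sum_k(\Theta_i)_{kk}B_kF^k$, we have
$$0\le m_lBF\le B\Theta_iF\le m_hBF .$$
The diagonal blocks of $S$ are thus at least $A+\underline J-m_hM_{ii}BF$, and its other blocks are $a_{ij}B\Theta_iF\ge0$. By condition 1, $S$ is Metzler, and so are $A+J_i-EC$ and $A+J$.

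*Non-negativity.* Suppose (7) holds at $t=0$. Applying Lemma 2(a) to the first three lines of (10) in turn gives $s\ge0$, $e_i\ge0$ and $\hat x_i\ge0$. This is (7).

*Convergence.* The matrices $A_o$ and $A_c$ are Metzler by condition 1, because $m_l\lambda\le m_hM_{ii}$. Under condition 2, Lemma 2(c) gives $r_o,r_c\gg0$ with $A_or_o=A_cr_c=-\mathbf 1$. Let $\rho$ have blocks $\rho_i=v_ir_c$. By (4),
$$(A+J_i-EC)r_o\le-\mathbf 1,\qquad (S\rho)_i=v_i(A+J_i-\lambda B\Theta_iF)r_c\le v_iA_cr_c=-v_i\mathbf 1. \tag{12}$$
Lemma 2(b) now applies to the second line of (10), and then to the fourth. Hence $e_i$, $z_i$ and $x_i-s=e_i+z_i$ decay exponentially.

*Necessity.* Take the admissible pair $Hg(t,x)=\overline Jx$, $sec(u)=m_lu$, and let $s\equiv0$. If $A_o$ or $A_c$ is not Hurwitz, Lemma 1 gives it an eigenvalue $\sigma\ge0$ with an eigenvector $r\ge0$. For $A_o$, the initial states $\hat x_i(0)=0$ and $x_i(0)=r$ give $e_i=e^{\sigma t}r\not\to0$. For $A_c$, the functions $x_i=\hat x_i=v_ie^{\sigma t}r$ solve the closed loop and do not tend to $s$. ■

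**Remark 1.** Condition 1 is (P1) with the pinning sign corrected and the worst admissible slopes inserted. For a single input with $m_h>0$, it is necessary as well. Indeed, take $Hg(t,x)=\underline Jx$, $sec(u)=m_hu$ and $s\equiv0$. The system for $(\hat x,e)$ is then linear and time-invariant, so it preserves non-negativity only if its matrix is Metzler. That is exactly condition 1. For several inputs, the same argument forces condition 1 with $BF\ge0$ in place of the inequalities $B_kF^k\ge0$.

The next statement keeps the Riccati equation (8), which goes back to [13], and the matrix-inequality format of [1]. Its second alternative uses the Euclidean constant $\beta$ and adapts the quadratic estimate of [2].

**Corollary 1.** In the setting of Theorem 1, let $K=-\eta B^T\Pi^{-1}$ with $\varphi,\eta>0$ and $\Pi\succ0$. Assume condition 1, and assume (8) with $P\succ0$ and $\delta>0$. Then non-negative consensus is reached if either of the following holds:

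(a) $Sym((A+\overline J)\Pi)-2\varphi\eta m_l\lambda BB^T\prec0$.

(b) $Y=Sym(A\Pi)+HH^T+\beta^2\Pi^2-\gamma BB^T\prec0$, where $\tilde M=\Gamma^{1/2}M\Gamma^{-1/2}$ and
$$\gamma=\varphi\eta\Big(\tfrac{m_h+m_l}{2}\,\lambda_{\min}(Sym(\tilde M))-(m_h-m_l)\|\tilde M\|\Big).$$

**Proof of Corollary 1.** Condition 1 alone preserves (7). From (8) and
$$2e_i^TPH\big(g(t,x_i)-g(t,\hat x_i)\big)\le\beta^2\|H\|^2\|Pe_i\|^2+\|e_i\|^2$$
we get $\frac{d}{dt}e_i^TPe_i\le-\delta\|e_i\|^2$. So $e_i$ decays exponentially, which was the only use of $A_o$ in the convergence proof. Inequality (a) says that $Sym(A_c\Pi)\prec0$. Thus $A_c$ is Hurwitz, and that proof applies.

For (b), put $V=\Pi^{-1}$, $W=\sum_if_iz_i^TVz_i$, $w_i=\sqrt{f_i}B^TVz_i$ and $\Theta=diag\{\Theta_i\}$. Since $\|\Theta-\frac{m_h+m_l}{2}I\|\le\frac{m_h-m_l}{2}$, the inputs contribute
$$-2\varphi\eta\,w^T\Theta(\tilde M\otimes I_p)w\le-\gamma\|w\|^2$$
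to $\dot W$. The nonlinearity $Hg$ contributes at most $\sum_if_i(\|H^TVz_i\|^2+\beta^2\|z_i\|^2)$. Hence, for some $\kappa,c>0$,
$$\dot W\le\sum_if_i\big(z_i^TVYVz_i+2z_i^TVECe_i\big)\le-\kappa W+c\|e\|^2 .$$
So $z$ decays exponentially. ■

If $H\ge0$ and $g$ acts componentwise with slopes in $[0,1]$, one may take $\underline J=0$ and $\overline J=H$. Then (a) is the upper-left block of (P2), with the $\delta$ term removed and $\gamma_i$ replaced by $2\varphi\eta m_l\lambda$.

### *2.2. Consensus protocol with a distributed full-order observer*

The second observer of [1], in the form of its equations (25) and (27), is
$$\dot{\hat x}_i=A\hat x_i+Hg(t,\hat x_i)+B\,sec(u_i)+\mu E\sum_jM_{ij}(y_j-C\hat x_j),\qquad\mu>0. \tag{13}$$
The hypotheses of [1, Theorem 2] require both that $I_N\otimes A-\mu M\otimes EC$ be Metzler and that $\mu M\otimes EC\ge0$. Each off-diagonal block $\mu a_{ij}EC$ is then both non-negative and non-positive, so $EC=0$. In that case (13) is (5) with $E=0$, which falls under Theorem 1. For general $E$, the convergence argument still applies.

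**Theorem 2.** In the setting of Theorem 1, replace (5) by (13). Assume:

1. $EC\ge0$ and $B_kF^k\ge0$ for all $k$, and the matrices $A+\underline J-\mu M_{ii}EC$ and $A+\underline J-m_hM_{ii}BF$ are Metzler for all $i$.
2. $A+\overline J-\mu\lambda EC$ and $A_c$ are Hurwitz.

Then, for every admissible pair, $e_i$ and $x_i-s$ decay exponentially from all initial states. The consensus trajectory $s$ is non-negative if $s(0)\ge0$.

**Proof of Theorem 2.** Now $\dot e=S_oe$, where $S_o$ has the form (11) with $\mu EC$ in place of $B\Theta_iF$. Both $S_o$ and $A+\overline J-\mu\lambda EC$ are Metzler. Let $r$ be the vector that Lemma 2(c) gives for the latter, and put $\rho_i=v_ir$. As in (12), $(S_o\rho)_i\le-v_i\mathbf 1$, so $e$ decays exponentially.

Next, $\dot z=Sz+\mu(M\otimes EC)e$. The second inequality in (12) and Lemma 2(b) show that $z$ decays exponentially. The first line of (10) gives $s\ge0$ as before. ■

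**Remark 2.** Theorem 2 does not assert that the $x_i$ stay non-negative during the transient.

## 3. Performance evaluation

Both examples can be checked by hand.

**Example 1.** Take the graph of Proposition 1, the data (9), $s\equiv0$ and $K=-1$. Then $F=40$, $\underline J=\overline J=1$ and $\lambda=(3-\sqrt5)/2$. In each case below $\gamma_i>0$, so (P1) and (P2) hold. Each case shows that one of the corrections is needed even when $m_l>0$.

*The pinning sign.* Let $sec(u)=u$ with $m_l=m_h=1$, and use the sign printed in [1]. With exact initial estimates, $\dot x=(I-40(L-\mathcal D))x$. The positive vector $(1,(\sqrt5-1)/2)^T$ is an eigenvector with eigenvalue $1+20(\sqrt5-1)$. Along it, $x_1-x_2\to\infty$.

*The stability condition.* Use (6) and $sec(u)=u/20$ in the sector $[1/20,1]$. Then $A_c=1-2\lambda=\sqrt5-2>0$. The solution $x_i=\hat x_i=v_ie^{A_ct}$ has $|x_1-x_2|\to\infty$, because $v_1\ne v_2$. Correcting the sign alone therefore does not save (P2).

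*The initial estimates.* Use (6) and $sec(u)=u$ with $m_l=m_h=1$. Both conditions of Theorem 1 hold. Yet $x(0)=0$ and $\hat x(0)=(1,0)^T$ give $\dot x_1(0)=-80$, so $x_1$ becomes negative. The requirement $\hat x_i(0)\le x_i(0)$ cannot be dropped.

**Example 2.** Take the directed cycle $1\to2\to3\to1$ with unit weights and only node 1 pinned. By (4), $(2-\lambda)(1-\lambda)^2=1$ and $0<\lambda\le1$. The left side decreases on $[0,1]$ and exceeds $1$ at $1/5$, so $\lambda>1/5$. Let
$$A=\begin{bmatrix}-1&1\\1&-3\end{bmatrix},\qquad H=I,\qquad B=E=C^T=\begin{bmatrix}1\\0\end{bmatrix},\qquad F=\begin{bmatrix}k&0\end{bmatrix},\quad k\ge0,$$
and let $g$ apply $\tanh$ to each component. Then $\underline J=0$ and $\overline J=I$. The uncontrolled agent is unstable at the origin, since $\det(A+I)=-1$.

Condition 1 holds because $BF$ and $EC$ are non-negative diagonal matrices. Moreover,
$$A_o=\begin{bmatrix}-1&1\\1&-2\end{bmatrix},\qquad A_c=\begin{bmatrix}-m_l\lambda k&1\\1&-2\end{bmatrix}.$$
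By Theorem 1, non-negative consensus holds for all admissible pairs exactly when $2m_l\lambda k>1$. If $m_l>0$, the gain $k=3/m_l$ works, however large $m_h$ is.

## 4. Conclusion

The conditions of [1, Theorem 1] do not imply consensus. With the pinning sign corrected, Metzler and sign conditions over the full range of slopes keep the states non-negative from initial data satisfying (7). On a strongly connected pinned digraph, the same conditions reduce convergence for the whole admissible class to the Hurwitz property of two $m\times m$ matrices, through the single computation (12). For the distributed observer with $EC\ne0$, only convergence to a non-negative leader has been proved.
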